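# THE PRICE OF REALISTIC ASPIRATIONS IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

This article determines how much a reinforcement learner can lose by adapting aspirations to experience. We study the rule of Börgers and Sarin (2000) with finitely many strategies, payoffs in $[0,1]$, proportional reallocation of probability, and step sizes $1/(n+N)$. If the best expected payoff is $m$, the upper limit of the average payoff is almost surely at least $1-\sqrt{1-m}$. A version with weighted averages holds in games. We then construct one decision problem that holds all rules of the same form and step size to within any given $\varepsilon$ of this bound. Their response to payoffs may depend on the entire history. We require only that they keep learning and that their aspirations asymptotically reach the worst strategy's expected payoff. With step sizes $C/(n+N)$, the guarantee holds for all $m$ if and only if $C\le4$.

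## 1. INTRODUCTION

A decision maker who repeats satisfactory choices and avoids disappointing ones needs a standard of satisfaction. It is natural for that standard to follow experience. Börgers and Sarin (2000) showed that such realism has a cost. In the continuous time limit of their two-strategy model, the only aspiration formation rule that is optimal in all decision problems keeps the aspiration level at zero.

Their result does not say how large the cost can be. Nor does it say whether the cost comes from their linear response to payoffs, in which case a better designed rule might avoid it. This article answers both questions. We work with the stochastic process itself, and we take up the three extensions proposed in their final section: decreasing step sizes, more than two strategies, and games. As they suggest, probability that one strategy loses goes to the others in proportion to their current probabilities.

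Our first result is a guarantee. Let payoffs lie between zero and one, let the step size in round $n$ be $1/(n+N)$, and let the best strategy have expected payoff $m$. Then the long-run payoff, by which we mean the upper limit of the average payoff, is almost surely at least
$$1-\sqrt{1-m}.$$
The decision maker therefore obtains at least half of the optimum and loses at most $1/4$, however many strategies there are. If rounds are weighted by their step sizes, the bound also holds for the lower limit, and against arbitrary opponents in a game.

Our main result is that no change in the response to payoffs improves this bound. We let the decision maker choose, before each round and in the light of the entire history, both an aspiration level and the strength of the response to each possible payoff. The step size remains an upper bound on that response. We ask only that learning never stop, and that the aspiration level asymptotically reach the expected payoff of the *worst* strategy. A single decision problem holds all these rules, almost surely and from every initial state with full support, to within any prescribed distance of $1-\sqrt{1-m}$. The naive linear rule is thus worst-case optimal in this class.

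Finally, we find the exact worst case of the linear rule when step sizes are $C/(n+N)$ and aspirations rise $\kappa$ times as fast as they fall. The fraction $1/(1+\kappa)$ of the optimum is guaranteed if and only if $C\le(1+\sqrt\kappa)^2$. More ambitious aspirations lower the guarantee, but they permit larger steps.

Section 2 sets out the model. Section 3 states the guarantee, and Section 4 constructs the examples that match it. Sections 5 and 6 discuss earlier work and remaining questions. The Appendix proves the propositions.

## 2. THE MODEL

The decision maker has a finite set $S$ of at least two strategies. Rounds are indexed by $n=0,1,\dots$, and $\mathcal F_n$ is the history before round $n$. In round $n$, a strategy $i_n$ is drawn from a distribution $p_n$, and a payoff vector $\pi_n\in[0,1]^S$ is realized. The decision maker receives $x_n=\pi_n(i_n)$. The initial distribution $p_0$ has full support.

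DEFINITION 1. An *environment* is any process $(\pi_n)$ such that $\pi_n$ and $i_n$ are independent conditional on $\mathcal F_n$. It is a *decision problem* if the $\pi_n$ are drawn, independently of the past, from a fixed distribution with finite support.

A repeated simultaneous-move game is an environment, whatever the other players do.

Fix step sizes $\gamma_n\in(0,1)$. Except in Proposition 2(ii), we take
$$\gamma_n=\frac{C}{n+N},\qquad N>C>0. \tag{1}$$

DEFINITION 2. A *reinforcement rule* specifies, as functions of $\mathcal F_n$, an aspiration level $a_n\in[0,1]$ and a response function $\varphi_n:[0,1]\to[0,1]$. Put $\alpha_n=\gamma_n\varphi_n(x_n)$, and suppose that $i_n=i$. After a *success*, $x_n\ge a_n$,
$$p_{n+1}(i)=(1-\alpha_n)p_n(i)+\alpha_n,\qquad p_{n+1}(j)=(1-\alpha_n)p_n(j)\quad(j\ne i). \tag{2}$$
After a *failure*, $x_n<a_n$,
$$p_{n+1}(i)=(1-\alpha_n)p_n(i),\qquad p_{n+1}(j)=\Big[1+\frac{\alpha_np_n(i)}{1-p_n(i)}\Big]p_n(j)\quad(j\ne i). \tag{3}$$

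A rule may use any information about the past and about the environment. Notice, however, that $\varphi_n$ is fixed before $i_n$ is drawn. Within a round, equal payoffs receive equal weights $\alpha_n$, whichever strategy produced them.

DEFINITION 3. The *linear rule* with parameters $\beta,\kappa>0$ has $\varphi_n(x)=|x-a_n|$ and
$$a_{n+1}=a_n+\beta\gamma_n\big[\kappa(x_n-a_n)^+-(a_n-x_n)^+\big]. \tag{4}$$
Here $a_0\in[0,1]$ is arbitrary and $N>C\max\{1,\beta,\kappa\beta\}$.

For $\kappa=1$ and two strategies, this is the rule of Börgers and Sarin with both adjustments scaled by $\gamma_n$. They exclude the payoffs 0 and 1, which we admit for convenience. For the linear rule, replacing each payoff and aspiration level $y$ by $\eta+(1-2\eta)y$ is equivalent to replacing $(C,\beta)$ by $((1-2\eta)C,\ \beta/(1-2\eta))$.

To measure performance, let $T_n=\sum_{k<n}\gamma_k$, and write $\langle y\rangle_n=T_n^{-1}\sum_{k<n}\gamma_ky_k$ for any sequence $y$. These weighted averages correspond to time averages in the continuous time model. Define
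$$W_n=\langle x\rangle_n,\qquad M_n=\max_{i\in S}\langle\pi(i)\rangle_n,\qquad \overline W=\limsup_{n\to\infty}\frac1n\sum_{k<n}x_k .$$
We call $\overline W$ the *long-run payoff*. Summation by parts expresses $W_n$ as a convex combination of ordinary averages, with vanishing weight on any fixed one. Hence $\overline W\ge\limsup W_n$. In a decision problem, $M_n$ converges almost surely to the best expected payoff, which we denote by $m$.

## 3. A PAYOFF GUARANTEE

3.1. *The Bound.* For $w\in[0,1]$, define
$$A(w)=\frac{\kappa w}{1-w+\kappa w},\qquad D(w)=(1-w)A(w). \tag{5}$$
Think of a lottery that pays 1 with probability $w$ and 0 otherwise. If only this lottery is played, the expected change in (4) vanishes at the aspiration level $A(w)$. The expected shortfall from that level is $D(w)$.

The function $w+D(w)=1-(1-w)[1-A(w)]$ increases strictly from 0 to 1. Let $g$ be its inverse. Then
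$$g(m)\ge\frac m{1+\kappa},\qquad\text{and}\qquad g(m)=1-\sqrt{1-m}\quad\text{if }\kappa=1 .$$
The ratio $g(m)/m$ tends to $1/(1+\kappa)$ as $m\to0$.

Put $C^*=(1+\sqrt\kappa)^2$. The function $D$ is strictly concave, with maximum $\kappa/C^*$ at $w=1/(1+\sqrt\kappa)$. For $C>C^*$, let $w_C$ be the smaller solution of $D(w)=\kappa/C$.

PROPOSITION 1. *Consider the linear rule in any environment and from any initial state.*

(*i*) *If $C\le C^*$, then almost surely*
$$\liminf_{n\to\infty}\,[W_n-g(M_n)]\ge0. \tag{6}$$

(*ii*) *If $C>C^*$, then almost surely either* (6) *holds or $\limsup W_n\ge w_C$.*

In a decision problem, part (i) gives $\overline W\ge g(m)$. In a finite game in which the decision maker's mixed maxmin value is $v$, we always have $M_n\ge v$. Part (i) then gives $\liminf W_n\ge g(v)$ against all opponents. Behavior need not converge for these conclusions to hold.

3.2. *Interpreting the Bound.* Let $u_i$ be the expected excess of strategy $i$'s payoff over the aspiration level, and let $v_i$ be its expected shortfall. Under the linear rule, the expected change in $p(i)$ is
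$$\gamma\,p(i)\Big[F_i-\sum_jp(j)F_j\Big],\qquad F_i=u_i-v_i\,\frac{p(i)}{1-p(i)}. \tag{7}$$
This is a replicator equation in which the shortfalls of a rarely chosen strategy hardly count.

The growth rate in (7) is at least the expected payoff of $i$ minus the expectation of $\max\{x,a\}$. A probability cannot grow forever. Thus the decision maker would have no regret if all shortfalls were reimbursed, and the loss is at most the average shortfall.

Now take $\kappa=1$. The aspiration level then tracks the average payoff $w$, and a variable in $[0,1]$ with mean $w$ has expected shortfall at most $w(1-w)$ from its mean. This suggests $m\le w+w(1-w)$, which is the bound.

The proof must also exclude the possibility that a good strategy disappears by chance. Successes of other strategies erode its probability at a rate equal to their average excess. For $\kappa=1$, average excess equals average shortfall, so this rate is at most $1/4$. A neglected strategy therefore retains probability of order at least $n^{-C/4}$. These probabilities have an infinite sum exactly when $C\le4$.

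## 4. THE LIMITS OF IMPROVEMENT

4.1. *One Decision Problem for All Rules.* Let $S=\{0,1,\dots,J\}$ with $J\ge2$. Figure 1 gives the probability with which each strategy yields each payoff. We assume
$$0\le q<w<1,\qquad 0<\delta\le1-q,\qquad 0\le b<1 .$$
The joint distribution across strategies is immaterial. We call strategies $1,\dots,J$ *lotteries*.

| | payoff $0$ | payoff $b$ | payoff $1$ |
|---|:-:|:-:|:-:|
| strategy $0$ | $\delta$ | $1-q-\delta$ | $q$ |
| strategies $1,\dots,J$ | $1-w$ | $0$ | $w$ |

FIGURE 1

Strategy 0 can be much better than the lotteries. With $w=0.5$, $q=b=0.48$, and $\delta=0.02$, its expected payoff is $0.72$.

PROPOSITION 2. *Consider any reinforcement rule in the decision problem of Figure* 1.

(*i*) *Let the step sizes be given by* (1)*, with $Cw<1$. Almost surely on the event that $a_n>b$ for all large $n$ and $\sum_n\gamma_n[\varphi_n(0)+\varphi_n(1)]=\infty$,*
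$$\limsup_{n\to\infty}p_n(0)\le\frac8{\delta J}.$$

(*ii*) *Let $(\gamma_n)$ be any sequence in $(0,1/2]$, and let $p_0(0)\le p_0(1)=\dots=p_0(J)$. There is a constant $B$, depending only on $J$ and $\delta$, such that with probability at least $1-B\sum_n\gamma_n^2$,*
$$p_n(0)\le\frac2{\delta J}\qquad\text{for every }n\text{ such that }a_k>b\text{ for all }k<n .$$

Once aspirations exceed $b$, strategy 0 succeeds less often than a lottery, so rewards work against it. Its only advantage is that its failures are milder. Penalties can reflect this advantage. But a strategy is penalized only when it is played, and strategy 0 also yields the worst payoff with probability $\delta$. Once it is played $1/\delta$ times as often as a lottery, it incurs the penalty for that payoff at least as often. Penalties can therefore give it only a bounded lead over each lottery, and with many lotteries such a lead is negligible.

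DEFINITION 4. A reinforcement rule is *realistic* if, in every decision problem, $\liminf a_n$ is almost surely at least the smallest expected payoff. It is *persistent* if, in every decision problem, $\sum_n\gamma_n[\varphi_n(0)+\varphi_n(1)]=\infty$ almost surely.

The linear rule is persistent because $\varphi_n(0)+\varphi_n(1)=1$. For $\kappa=1$ it is realistic, by Lemma 4 in the Appendix.

We now choose the parameters. Given $m\in(0,1)$ and $w\in(g(m),m)$, we have $w+(1-w)A(w)>m$. We can therefore choose $b$, and then define $q$, so that
$$0<b<\min\{A(w),m\},\qquad w+(1-w)b>m,\qquad q=\frac{m-b+\delta b}{1-b}. \tag{8}$$
For all sufficiently small $\delta>0$,
$$q<w,\qquad q+\delta\le1,\qquad \kappa q(1-b)>\delta b. \tag{9}$$
Strategy 0 then has expected payoff $m$ and is the unique optimal strategy.

COROLLARY 1. *Let $C\le1$, $m\in(0,1)$, and $\varepsilon>0$. There is a decision problem with best expected payoff $m$ in which every realistic and persistent reinforcement rule, from every initial state, satisfies*
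$$\overline W\le1-\sqrt{1-m}+\varepsilon\qquad\text{almost surely.}$$
*The linear rule with $\kappa=1$ satisfies $\overline W\ge1-\sqrt{1-m}$ almost surely in every decision problem with best expected payoff $m$.*

To prove the first assertion, use (8) and (9) with $\kappa=1$ and $w<g(m)+\varepsilon/2$, and take $J\ge16/(\delta\varepsilon)$. The smallest expected payoff is $w=A(w)>b$, so realism implies $a_n>b$ eventually. By Proposition 2(i), $\limsup E[x_n\mid\mathcal F_n]\le w+\varepsilon/2$. The strong law for bounded martingale differences gives the same bound for $\overline W$. The second assertion follows from Proposition 1.

Taking $m=3/4$ shows that no rule in this class guarantees a loss below $1/4$. Letting $m\to0$ shows that none guarantees a fraction of the optimum above $1/2$. The latter conclusion holds for every $C$, because $Cw<1$ when $m$ is small.

4.2. *The Exact Worst Case of the Linear Rule.* Fix $C$, $\beta$, and $\kappa$. Let $G(m)$ be the largest number such that the linear rule achieves $\overline W\ge G(m)$ almost surely in every decision problem with best expected payoff $m$, for all admissible $N$ and all initial states.

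PROPOSITION 3. *For every $m\in(0,1)$,*
$$G(m)=\begin{cases}g(m)&\text{if }C\le(1+\sqrt\kappa)^2,\\[2pt] \min\{g(m),w_C\}&\text{if }C>(1+\sqrt\kappa)^2.\end{cases}$$

The speed $\beta$ plays no role, and the dependence on $C$ is discontinuous. For $\kappa=1$ and $m=0.99$, the guarantee is $0.9$ at $C=4$ and less than $0.5$ at every $C>4$.

Proposition 3 shows that $C\le C^*$ is necessary and sufficient for the whole curve $g$ to be guaranteed. The Introduction's statement about the fraction $1/(1+\kappa)$ must be narrowed. The condition $C\le C^*$ is always sufficient for that fraction, and it is necessary when $\kappa\le1$, since then $w_C<1/(1+\sqrt\kappa)\le1/(1+\kappa)$. For $\kappa>1$, the fraction survives as long as $w_C\ge1/(1+\kappa)$, that is, up to $C=2(1+\kappa)$.

Proposition 3 also identifies a benefit of realism. Suppose instead that the aspiration level is fixed at zero, that $N=C+1$, and that there are two lotteries with success probabilities $w<m$. If $Cw>1$, the decision maker converges to the inferior lottery with positive probability (Lamberton et al., 2004, Corollary 1). At $C=4$, zero aspirations thus guarantee at most $1/4$. Realistic aspirations guarantee $1-\sqrt{1-m}$, which is larger whenever $m>7/16$. With steps of this size, the worst-case ranking of the two aspiration formation rules can be the reverse of their ranking in the continuous time limit.

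## 5. RELATED LITERATURE

The closest work is Börgers and Sarin (2000). They characterize asymptotic optimality for two strategies in continuous time, but do not determine the worst-case loss. Their rule builds on Bush and Mosteller (1955), and it reduces to that of Cross (1973) when aspirations are zero. Different upward and downward adjustment speeds appear in the reference point model tested by Bereby-Meyer and Erev (1998).

Lamberton et al. (2004) found the threshold $Cw\le1$ for almost sure optimality with two strategies, binary payoffs, and no penalties. Tarrès and Vandekerkhove (2012) extended their analysis to deterministic payoff sequences whose averages converge sufficiently fast. We borrow three ideas from these articles: comparing a choice probability with the step size, using the conditional Borel–Cantelli lemma in the critical case, and proving failure through the event that a strategy is never tried. Here the rate of reinforcement depends on an endogenous aspiration level, and the threshold $C^*$ comes from a bound on that rate along every path.

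Gadat et al. (2015) prove convergence to the best of several strategies for a rule with vanishing, uniformly redistributed penalties. Their payoffs are binary, so the strategy that succeeds most often is also the best. The third payoff level in Figure 1 separates these two properties.

Bounding regret through the logarithm of a choice probability is standard (see, e.g., Auer et al., 2002). Beggs (2005) obtains a minmax guarantee for the Erev–Roth rule, which has no moving aspiration level. Oyarzun and Sarin (2013) characterize learning rules that favor safer or riskier strategies. The attraction of the lotteries in Figure 1 is a risk attitude of this kind. Our contribution is its exact worst-case cost, and the fact that no choice of response function reduces that cost.

The inequality $m\le2w-w^2$ also describes the advantage of a prophet over a gambler who stops a sequence of independent variables in $[0,1]$ (Hill, 1983). Splitting a payoff into a threshold and an excess is familiar from that literature (Samuel-Cahn, 1984). We use no result from it, and our benchmark is a fixed strategy.

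## 6. EXTENSIONS

Our worst case ranges over all finite strategy sets, and the examples approach it as the number of lotteries grows. We have not determined the worst case for a given number of strategies. We also make no claim about the lower limit of unweighted average payoffs when those averages fail to converge.

Corollary 1 indicates what a better rule with realistic aspirations might look like. It could let the weight of a payoff depend on the strategy that produced it, for example through that strategy's current probability. It could also direct the probability released by a failure toward particular alternatives. Both possibilities lie outside Definition 2, and it would be interesting to know how little of either suffices to exceed one half.

## APPENDIX

We use two standard facts (see Williams, 1991, Chapter 12).

(F1) Let $V_n$ be the sum of the first $n$ conditional variances of a square-integrable martingale. Almost surely, the martingale converges on $\{V_\infty<\infty\}$ and is $o(V_n)$ on $\{V_\infty=\infty\}$.

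(F2) Almost surely, a sum of adapted variables in $[0,1]$ is finite if and only if the sum of their conditional expectations is finite. This follows from (F1).

Since $p_n(i)\ge p_0(i)\prod_{k<n}(1-\gamma_k)$, each martingale increment below is a bounded random variable.

Put $r_n=\varphi_n(x_n)\mathbf 1\{x_n\ge a_n\}$ and $d_n=\varphi_n(x_n)\mathbf 1\{x_n<a_n\}$. For the linear rule, these are the excess $(x_n-a_n)^+$ and the shortfall $(a_n-x_n)^+$. For a fixed strategy $i$, write
$$I_n=\mathbf 1\{i_n=i\},\qquad \omega_n=p_n(i)/\gamma_n,\qquad u_n=(\pi_n(i)-a_n)^+ .$$
Let $\mathcal G_n$ be generated by $\mathcal F_n$ and $\pi_n$, so that $E[I_n\mid\mathcal G_n]=p_n(i)$.

With step sizes (1) and $c=1/(1-\gamma_0)$, we have $\log(1-y)\ge-y-cy^2$ on $[0,\gamma_0]$. Equations (2) and (3) therefore imply
$$\log\frac{p_{n+1}(i)}{p_n(i)}\ge-\gamma_nr_n-I_n\gamma_nd_n+I_n\log\Big(1+\frac{r_n}{\omega_n}\Big)-c\gamma_n^2. \tag{A.1}$$

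LEMMA 1. *For the linear rule, on every path,*
$$\kappa\langle r\rangle_n-\langle d\rangle_n\to0,\qquad \limsup\,[\langle d\rangle_n-D(W_n)]\le0. \tag{A.2}$$
*Moreover, there is a constant $B$ such that for all $l<n$,*
$$\sum_{k=l}^{n-1}\gamma_kr_k\le\frac1{C^*}\sum_{k=l}^{n-1}\gamma_k+B. \tag{A.3}$$

PROOF. By (4),
$$\Big|\sum_{k=l}^{n-1}\gamma_k(\kappa r_k-d_k)\Big|=\frac{|a_n-a_l|}\beta\le\frac1\beta. \tag{A.4}$$
This proves the first assertion.

Fix $t\in[0,1)$, and let $H(a)=\min\{1,(1-t)^2/(1-a)\}$, with $H(1)=1$. This function is Lipschitz and satisfies
$$(1-a)H(a)\le(1-t)^2,\qquad a[1-H(a)]\le t^2 .$$
The second inequality follows from $t^2/a+(1-t)^2/(1-a)\ge1$. Since $d_k\le a_k(1-x_k)$ and $r_k\le(1-a_k)x_k$,
$$d_k+H(a_k)(\kappa r_k-d_k)=[1-H(a_k)]d_k+\kappa H(a_k)r_k\le t^2(1-x_k)+\kappa(1-t)^2x_k .$$
Furthermore,
$$\beta\gamma_kH(a_k)(\kappa r_k-d_k)=H(a_k)(a_{k+1}-a_k)=\int_{a_k}^{a_{k+1}}H(a)\,da+O(\gamma_k^2).$$
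The integrals telescope and the errors are summable. Hence there is a constant $B_t$ such that for all $l<n$,
$$\sum_{k=l}^{n-1}\gamma_kd_k\le\sum_{k=l}^{n-1}\gamma_k\big[t^2(1-x_k)+\kappa(1-t)^2x_k\big]+B_t. \tag{A.5}$$

Along any subsequence on which $W_n\to w$, (A.5) gives
$$\limsup\langle d\rangle_n\le\inf_{t\in[0,1)}\big[t^2(1-w)+\kappa(1-t)^2w\big]=D(w).$$
This proves (A.2). For $t=\sqrt\kappa/(1+\sqrt\kappa)$, the bracket in (A.5) equals $\kappa/C^*$. Together with (A.4), this proves (A.3). □

LEMMA 2. *For the linear rule, almost surely on the event that $\omega_n\to\infty$ or $\sum_n\gamma_nu_n<\infty$,*
$$\limsup\,\langle\pi(i)-x-d\rangle_n\le0. \tag{A.6}$$

PROOF. Note that $x_n+d_n=a_n+r_n$. Thus $\pi_n(i)-x_n-d_n\le u_n$, which settles the second case.

For the first case, put $\xi_n=I_n\log(1+r_n/\omega_n)-I_n\gamma_nd_n$. Using $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, we obtain
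$$E[\xi_n\mid\mathcal G_n]\ge\gamma_nu_n-\frac{\gamma_n}{2\omega_n}-\gamma_np_n(i)(a_n-\pi_n(i))^+\ge\gamma_n[\pi_n(i)-a_n]-\frac{\gamma_n}{2\omega_n}$$
and $E[\xi_n^2\mid\mathcal G_n]\le\gamma_n/\omega_n$. If $\omega_n\to\infty$, then $\sum_{k<n}\gamma_k/\omega_k=o(T_n)$. Summing (A.1) and applying (F1) gives
$$0\ge\log p_n(i)\ge\sum_{k<n}\gamma_k[\pi_k(i)-a_k-r_k]-o(T_n).$$
This is (A.6). □

LEMMA 3. *Let the step sizes be given by* (1).

(*i*) *For any reinforcement rule and any $\varepsilon\in(0,1)$, there is almost surely a finite $B$ such that for all $n$,*
$$\log p_n(i)\ge\varepsilon\log\gamma_n-\sum_{k<n}\gamma_kr_k-B .$$

(*ii*) *For the linear rule with $C\le C^*$, almost surely $\omega_n\to\infty$ or $\sum_n\gamma_nu_n<\infty$.*

PROOF. Call round $k$ *low* if $p_k(i)<\gamma_k^\varepsilon$. The sum of $\gamma_kI_k$ over low rounds has expectation at most $\sum_k\gamma_k^{1+\varepsilon}$, so it is almost surely finite. By (A.1), there is thus an almost surely finite $B'$ such that
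$$\log\frac{p_n(i)}{p_l(i)}\ge-\sum_{k=l}^{n-1}\gamma_kr_k+\sum_{k=l}^{n-1}I_k\log\Big(1+\frac{r_k}{\omega_k}\Big)-B' \tag{A.7}$$
whenever $l\le n$ and all rounds strictly between $l$ and $n$ are low.

(i) Let $l$ be the last round up to $n$ that is not low, or $l=0$ if there is none. In either case $p_l(i)\ge p_0(i)\gamma_n^\varepsilon$. Now apply (A.7).

(ii) Take $\varepsilon=1/2$. By (A.3) and $C\le C^*$,
$$\sum_{k=l}^{n-1}\gamma_kr_k\le\sum_{k=l}^{n-1}\frac1{k+N}+B\le\log\frac{\gamma_l}{\gamma_n}+\frac1N+B .$$
Hence, for the same pairs $(l,n)$ as in (A.7) and some finite $B''\ge0$,
$$\log\omega_n\ge\log\omega_l+\sum_{k=l}^{n-1}I_k\log\Big(1+\frac{r_k}{\omega_k}\Big)-B''. \tag{A.8}$$
For arbitrary $l\le n$, apply (A.8) from the last round in $[l,n]$ that is not low, or from $l$ if there is none. This yields
$$\omega_n\ge e^{-B''}\min\{\omega_l,\gamma_l^{-1/2}\}.$$
Thus $\omega_n$ is bounded away from zero, and it tends to infinity if it is unbounded.

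Suppose that $\omega_n$ is bounded. Then all late rounds are low, and (A.8) implies $\sum_kI_kr_k<\infty$. Since $E[I_kr_k\mid\mathcal G_k]=\gamma_k\omega_ku_k$, (F2) gives $\sum_k\gamma_k\omega_ku_k<\infty$. Because $\omega_k$ is bounded away from zero, $\sum_k\gamma_ku_k<\infty$. □

PROOF OF PROPOSITION 1. If (A.6) holds for all $i$, then (A.2) gives $M_n\le W_n+D(W_n)+o(1)$. This implies (6), because $g$ is increasing and uniformly continuous. Part (i) therefore follows from Lemmas 2 and 3(ii).

For part (ii), suppose first that $\limsup\langle r\rangle_n<1/C$. Since $T_n=C\log n+O(1)$, there is a rational $\varepsilon>0$ such that $\sum_{k<n}\gamma_kr_k\le(1-2\varepsilon)\log n$ for large $n$. Lemma 3(i) gives $\omega_n\to\infty$ for every strategy, and Lemma 2 gives (6).

Otherwise $\limsup\langle r\rangle_n\ge1/C$. By (A.2), $W_n$ then has a limit point $w$ with $D(w)\ge\kappa/C$. Any such $w$ is at least $w_C$. □

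PROOF OF PROPOSITION 2. Equations (2) and (3) leave the ratio of two unchosen strategies unchanged. If $i$ is chosen and $j\ne i$, the ratio $p(i)/p(j)$ is
$$\begin{aligned}&\text{multiplied by }1+\frac{\alpha_n}{(1-\alpha_n)p_n(i)}&&\text{after a success},\\ &\text{divided by }1+\frac{\alpha_n}{(1-\alpha_n)(1-p_n(i))}&&\text{after a failure}.\end{aligned} \tag{A.9}$$
If $a_n>b$, only the payoff 1 is a success. Write
$$\rho_n=\gamma_n\varphi_n(1),\qquad\sigma_n=\gamma_n\varphi_n(0),\qquad e_n(i)=E[\alpha_n\mathbf 1\{x_n<1\}\mid\mathcal F_n,\ i_n=i].$$
Then $e_n(0)\ge\delta\sigma_n$, and $e_n(j)=(1-w)\sigma_n$ for every lottery $j$.

(i) We argue on the event in the statement, discarding null sets.

STEP 1. We first show that no strategy becomes too rare. For large $n$, $r_n\le\mathbf 1\{x_n=1\}$. The conditional probability of $x_n=1$ is always at most $w$. By (F1), $\sum_{k<n}\gamma_kr_k\le Cw\log n+O(1)$. Apply Lemma 3(i) with $\varepsilon<1-Cw$. For every strategy $i$, it bounds $p_n(i)$ below by a positive multiple of $n^{-Cw-\varepsilon}$. Hence
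$$\frac{\gamma_n}{p_n(i)}\to0,\qquad\sum_n\frac{\gamma_n^2}{p_n(i)}<\infty. \tag{A.10}$$

STEP 2. Fix a lottery $j$, and put $y_n=p_n(0)/p_n(j)$ and $R=8/\delta$. Define
$$\zeta_n=\begin{cases}\rho_n/[(1-\rho_n)p_n(0)]&\text{if }i_n=0,\ x_n=1,\\ -\alpha_n&\text{if }i_n=0,\ x_n<1,\\ -\log(1+\rho_n/p_n(j))&\text{if }i_n=j,\ x_n=1,\\ 4\sigma_n&\text{if }i_n=j,\ x_n=0,\\ 0&\text{otherwise.}\end{cases}$$
We have $E[\zeta_n^2\mid\mathcal F_n]=O(\gamma_n^2/p_n(0)+\gamma_n^2/p_n(j))$. By (A.10) and (F1), the series $\sum_n(\zeta_n-E[\zeta_n\mid\mathcal F_n])$ converges.

Consider a round with $a_n>b$, $\gamma_n\le1/2$, and $y_n\ge R$. Then $p_n(j)\le1/2$, and (A.9) gives $\log y_{n+1}-\log y_n\le\zeta_n$. Also $4\sigma_np_n(j)\le p_n(0)e_n(0)/2$. Therefore
$$E[\zeta_n\mid\mathcal F_n]\le\frac{q\rho_n}{1-\rho_n}-w\rho_n+\frac{\rho_n^2}{2p_n(j)}-p_n(0)e_n(0)+4\sigma_np_n(j)\le-h_n+\frac{3\gamma_n^2}{p_n(j)},$$
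where $h_n=(w-q)\rho_n+p_n(0)e_n(0)/2\ge0$.

Consequently there are random numbers $\varepsilon_l\to0$ such that, for large $l$,
$$\log y_n\le\log y_l-\sum_{k=l}^{n-1}h_k+\varepsilon_l\qquad\text{whenever }y_l,\dots,y_{n-1}\ge R. \tag{A.11}$$

STEP 3. Suppose that $y_n\ge R$ for all large $n$. Then (A.11) implies $\sum_n\rho_n<\infty$ and $\sum_np_n(0)e_n(0)<\infty$. By (F2), $\sum_n\alpha_n\mathbf 1\{i_n=0,\ x_n<1\}<\infty$. For large $n$,
$$p_{n+1}(0)\ge p_n(0)\,(1-\rho_n)\,\big(1-\alpha_n\mathbf 1\{i_n=0,\ x_n<1\}\big).$$
Thus $p_n(0)$ is bounded away from zero. It follows that $\sum_ne_n(0)<\infty$, and so $\sum_n\sigma_n<\infty$. This contradicts $\sum_n(\rho_n+\sigma_n)=\infty$.

Hence $y_n<R$ infinitely often. For large $n$, (A.9) and $p_n(0)\le1-p_n(j)$ give $y_{n+1}\le y_n+2\gamma_n/p_n(j)$. By (A.10), late excursions above $R$ therefore begin at $R+o(1)$. Now (A.11) yields $\limsup y_n\le R$. This holds for each lottery, and in every round some lottery has probability at most $1/J$. Thus $\limsup p_n(0)\le R/J$.

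(ii) Put $\theta_0=\delta$ and $q_0=q$. For lotteries $i$, put $\theta_i=1$ and $q_i=w$. For each lottery $j$ and each strategy $i\ne j$, let
$$y_n^{ij}=\frac{\theta_ip_n(i)}{p_n(j)},\qquad\text{and put}\qquad Y_n=\sum_{i,j}\big[(y_n^{ij}-1)^+\big]^2 .$$
Then $Y_0=0$. Let $\tau$ be the first round with $Y_n>1$ or $a_n\le b$.

For $n<\tau$, all $y_n^{ij}$ are at most 2, so every lottery has probability at least $1/[2(J+1/\delta)]$. Since $J\ge2$, every $1-p_n(i)$ has the same lower bound. By (A.9), $y^{ij}_{n+1}-y^{ij}_n=O(\gamma_n)$, and its conditional expectation is
$$y_n^{ij}\Big\{(q_i-w)\rho_n-\frac{e_n(i)p_n(i)}{1-p_n(i)}+\frac{(1-w)\sigma_np_n(j)}{1-p_n(j)}+O(\gamma_n^2)\Big\}. \tag{A.12}$$
The implied constants depend only on $J$ and $\delta$.

If $y_n^{ij}>1$, then $p_n(i)>p_n(j)$ and $e_n(i)p_n(i)\ge(1-w)\sigma_np_n(j)$. The first three terms in braces then have a nonpositive sum. The function $\psi(y)=[(y-1)^+]^2$ satisfies $\psi(y+h)\le\psi(y)+2(y-1)^+h+h^2$. Therefore
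$$E[Y_{n+1}\mid\mathcal F_n]\le Y_n+B\gamma_n^2\qquad\text{on }\{n<\tau\}.$$
Applying Markov's inequality to $Y_{n\wedge\tau}$ and letting $n\to\infty$, we obtain
$$P(\tau<\infty,\ Y_\tau>1)\le B\sum_n\gamma_n^2. \tag{A.13}$$
Outside this event, $\delta p_n(0)\le2\min_{j\ge1}p_n(j)\le2/J$ up to and including the first round with $a_n\le b$. □

The last proof requires control of the aspiration level. In a decision problem, the function
$$\chi_i(a)=\kappa E(\pi_n(i)-a)^+-E(a-\pi_n(i))^+$$
decreases at rate at least $\min\{1,\kappa\}$. Let $z_i$ be its zero, and put $Z=[\min_iz_i,\max_iz_i]$. For $\kappa=1$, $z_i$ is the expected payoff of $i$.

LEMMA 4. *For the linear rule in a decision problem, $\operatorname{dist}(a_n,Z)\to0$ almost surely. If $a_0\in Z$, then for every $\eta>0$,*
$$P\Big(\sup_n\operatorname{dist}(a_n,Z)\ge\eta\Big)\le\frac{B}{\eta^2}\sum_n\gamma_n^2,\qquad B=\beta^2\max\{1,\kappa\}^2 .$$

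PROOF. The expected change in $a_n$ is $\beta\gamma_n\sum_ip_n(i)\chi_i(a_n)$. Outside $Z$, it points toward $Z$ and has size at least $\beta\gamma_n\min\{1,\kappa\}\operatorname{dist}(a_n,Z)$. Thus $X_n=\operatorname{dist}(a_n,Z)^2$ satisfies
$$E[X_{n+1}\mid\mathcal F_n]\le X_n-2\beta\min\{1,\kappa\}\gamma_nX_n+B\gamma_n^2 .$$
It follows that $X_n+B\sum_{k\ge n}\gamma_k^2$ is a nonnegative supermartingale and that $\sum_n\gamma_nX_n<\infty$ almost surely. Hence $X_n$ converges, and its limit is zero. The maximal inequality for nonnegative supermartingales gives the second assertion. □

PROOF OF PROPOSITION 3. Proposition 1 shows that $G(m)$ is at least the stated value. We prove the reverse inequality in two steps, using the fact that $\sum_n\gamma_n^2\to0$ as $N\to\infty$.

STEP 1. Fix $w\in(g(m),m)$ and $J\ge2$, and take Figure 1 with parameters satisfying (8) and (9). Each lottery has $z_j=A(w)>b$. Also $\chi_0(b)=\kappa q(1-b)-\delta b>0$, so $z_0>b$. Let $p_0$ be uniform and $a_0=A(w)$.

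For large $N$, Lemma 4 and Proposition 2(ii) show that, with probability at least $1/2$, we have $a_n>b$ and $p_n(0)\le2/(\delta J)$ for all $n$. On this event $\overline W\le w+2/(\delta J)$ almost surely. Letting $J\to\infty$ and then $w\downarrow g(m)$ gives $G(m)\le g(m)$.

STEP 2. Suppose that $C>C^*$ and $w_C<g(m)$. Take $w\in(w_C,m)$ close enough to $w_C$ that $w[1-A(w)]=D(w)/\kappa>1/C$. Choose $\eta>0$ and $J>2$ such that
$$\lambda\equiv C\{w[1-A(w)]-3\eta\}>1,\qquad\frac2{J-2}\le\eta .$$
Consider Figure 1 with $q=b=0$ and $\delta=1$, so that strategy 0 always pays zero and $Z=[0,A(w)]$. Let $a_0=A(w)$ and $p_0(0)\le p_0(1)=\dots=p_0(J)$. Since $\beta\gamma_n<1$, we have $a_n>0=b$ in every round.

With $Y_n$ as above, let $\tau'$ be the first round with $Y_n>1$ or $a_n>A(w)+\eta$. By (A.13) and Lemma 4, $P(\tau'<\infty)\le1/4$ for large $N$, uniformly in $p_0(0)$.

For $n<\tau'$, we have $p_n(1)\le2/J$, $\rho_n\ge\gamma_n[1-A(w)-\eta]$, and $\sigma_n\le\gamma_n$. Increase $N$ until the error in braces in (A.12) is at most $\eta\gamma_n$. Then $y_n=p_n(0)/p_n(1)$ satisfies
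$$E[y_{n+1}\mid\mathcal F_n]\le\Big(1-\frac\lambda{n+N}\Big)y_n\qquad\text{on }\{n<\tau'\}.$$
Since $p_n(0)\le y_n$, the probability that strategy 0 is chosen before $\tau'$ is at most
$$y_0\sum_{n\ge0}\ \prod_{k<n}\Big(1-\frac\lambda{k+N}\Big).$$
The series converges because $\lambda>1$. Choose $p_0(0)>0$ so small that this bound is at most $1/4$. With probability at least $1/2$, strategy 0 is then never chosen.

The probability of that event does not depend on what strategy 0 pays. Replace its payoff by the sure payoff $m$. The best expected payoff is now $m$, and with probability at least $1/2$ only lotteries are played, so that $\overline W=w$. Letting $w\downarrow w_C$ gives $G(m)\le w_C$. □
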